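\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{The Method of Ellipcenters without smoothness:\\
failure and sharp rates from dimension three on}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Method of Ellipcenters (ME) is known to converge for every differentiable
strongly convex objective. We study how far this theorem can be improved.
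First, we allow kinks and require differentiability only at the points where ME
evaluates a gradient. We prove that such runs converge, and that the
subdifferential at a nonoptimal limit must span at least three dimensions. In
particular, they cannot stall in the plane, whereas steepest descent and the
midpoint variant of ME can. The number three is sharp: for an explicit function
on $\R^3$, ME converges to a nonoptimal point from an open set of initial points.
Second, for every concave non-Lipschitz modulus of continuity of the gradient, we
find the worst-case rate of ME in dimension $n\ge3$, up to constant factors in the
error and in the iteration count. For a H\"older exponent $0<\nu<1$, the
worst-case distance to the minimizer has order $k^{-\nu/(1-\nu)}$. Under
differentiability alone, convergence in $\R^3$ can be arbitrarily slow.
\end{abstract}

\section{Introduction}

We consider the problem
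\begin{equation}\label{pb}
x^*=\argmin\{f(x):x\in\R^n\},
\end{equation}
where $f:\R^n\to\R$ is strongly convex, but need not have a Lipschitz gradient or
be differentiable. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean
inner product and norm, and $\partial f$ for the subdifferential.

\begin{definition}
The function $f$ is strongly convex with constant $\mu>0$ if
$f-\frac\mu2\|\cdot\|^2$ is convex.
\end{definition}

The Method of Ellipcenters (ME) is due to Behling, Corr\^ea Aquines, Ferreira
Zanatta and Guigues, who introduced it for quadratics in \cite{ME1} and extended
it to differentiable strongly convex functions in \cite{ME2}. From an iterate
$x^k$, it follows $-\nabla f(x^k)$ until $f$ returns to the value $f(x^k)$, at a
point $y^k$. In the plane determined by the two gradients, the ellipses orthogonal
to $\nabla f(x^k)$ at $x^k$ and to $\nabla f(y^k)$ at $y^k$ have their centers on
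a half-line. The next iterate minimizes $f$ on this half-line.

Two convergence theorems are proved in \cite{ME2}. If $f$ is differentiable, then
$x^k\to x^*$. If $\nabla f$ is also $L$-Lipschitz, then the optimality gap
contracts by the factor $1-\mu^2/L^2$. Other work has concentrated on the second
statement. Bello-Cruz \cite{BC} minimizes $f$ on the whole plane and obtains a
factor at most $((L-\mu)/(L+\mu))^2$, the tight factor of steepest descent
\cite{dKGT}, together with a better local rate. Behling, Guigues and Oviedo
\cite{BGO} prove a Chebyshev rate for quadratics. All these rates need a Lipschitz
gradient. Our subject is the first theorem. We ask whether its hypothesis can be
weakened, as the conclusion of \cite{ME2} suggests, and what rate can be attached
to it.

For the first question we run ME unchanged, assuming that $f$ is differentiable at
all the points $x^k$ and $y^k$. In this setting, Wolfe \cite{Wolfe} showed that
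steepest descent can converge to a nonoptimal kink of a convex function of two
variables. Related failures are known for the Armijo--Wolfe gradient method
\cite{AO} and for BFGS \cite{Xie}. We show that the half-line of centers gains
exactly one dimension. The iterates of ME converge to a point $\bar x$, and
\[
\bar x\ne x^*\quad\Longrightarrow\quad \dim\spn\partial f(\bar x)\ge3
\]
(Theorem \ref{thm:conv}). This contains the first theorem of \cite{ME2}, where the
span has dimension at most one. In $\R^3$, on the other hand, ME fails from an
open set of initial points (Theorem \ref{thm:open}). Moreover, all its variants in
\cite{ME2,BC} fail on one maximum of six quadratics (Proposition \ref{prop:six}).

For the second question, let $\mu=1$ and let the gradient of
$f-\frac12\|\cdot\|^2$ have a concave, non-Lipschitz modulus of continuity
$\omega$. For $n\ge3$, we prove that the worst-case error decays like the solution
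of $R'=-\omega^{-1}(R)$, up to constant factors in $R$ and in time (Theorem
\ref{thm:rate}). The upper bound is a routine descent estimate, and the
contribution is the matching lower bound. It implies that no rate holds under
differentiability alone. To prove it we prescribe a trajectory and then
interpolate a convex function, a strategy used in \cite{THG} and \cite{BP}. As in
\cite{BP}, the gradients at the iterates lie on coordinate axes. The interpolation
theorem we use is that of Azagra, Le Gruyer and Mudarra \cite{ALM}.

Section \ref{sec:algo} states ME and its variants, and Section \ref{sec:prop}
collects their basic properties. Section \ref{sec:conv} contains the convergence
theorem and the sharp rates. The nondifferentiable counterexamples are in Section
\ref{sec:ex}, and Section \ref{sec:conc} concludes.

\section{Algorithm}\label{sec:algo}

We use the following form of ME.

\noindent\rule[0.5ex]{\columnwidth}{1pt}
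Method of ellipcenters.\\
\rule[0.5ex]{\columnwidth}{1pt}
\textbf{Inputs:} $x^1\in\R^n$, $k=1$.

\medskip\noindent\textbf{Step 1.} Stop if $\nabla f(x^k)=0$.

\medskip\noindent\textbf{Step 2.} Find $t_k>0$ such that
$y^k=x^k-t_k\nabla f(x^k)$ satisfies $f(y^k)=f(x^k)$. Set $z^k=\frac12(x^k+y^k)$.

\medskip\noindent\textbf{Step 3.} Compute
\begin{gather}
p^k=-\frac{\nabla f(x^k)}{\|\nabla f(x^k)\|},\qquad
q^k=-\frac{\nabla f(y^k)}{\|\nabla f(y^k)\|},\qquad
\cos\theta_k=-\ip{p^k}{q^k},\notag\\
d^k=(1+\cos^2\theta_k)\,p^k+2\cos\theta_k\,q^k.\label{dk}
\end{gather}
Let $x^{k+1}$ minimize $f$ on $\{z^k+vd^k:v\ge0\}$. Increase $k$ by one and return
to Step 1.

\noindent\rule[0.5ex]{\columnwidth}{1pt}

The step $t_k$ exists and is unique because $t\mapsto f(x^k-t\nabla f(x^k))$ is
strongly convex with negative derivative at $0$. Strong convexity also gives
$\ip{\nabla f(y^k)}{x^k-y^k}<0$, so $\cos\theta_k>0$. For independent gradients,
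the direction used in \cite{ME2} is
\[
\frac{q^k+\cos\theta_k\,p^k}{\sin\theta_k}+\frac{\sin\theta_k}{2\cos\theta_k}\,p^k,
\]
and \eqref{dk} is this vector multiplied by $2\sin\theta_k\cos\theta_k>0$. For
dependent gradients, $d^k=0$ and $x^{k+1}=z^k$. The algorithm is therefore the one
in \cite{ME2}.

\begin{definition}
A sequence is \emph{of ME type} if it follows Steps 1 and 2 and
\[
x^{k+1}\in\Pi_k:=x^k+\spn\{\nabla f(x^k),\nabla f(y^k)\},\qquad f(x^{k+1})\le f(z^k).
\]
It is \emph{regular} if $f$ is differentiable at every $x^k$ and every $y^k$, so
that all the required gradients exist.
\end{definition}

Sequences of ME type include those of ME, of the variants ME-midpoint
($x^{k+1}=z^k$) and ME-linesearch of \cite{ME2}, of the plane search of \cite{BC},
and of steepest descent with exact line search. The name ME alone always refers to
Step 3 above. We only consider regular sequences. A finite one ends at $x^*$, so
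we take them to be infinite.

\section{Properties of the algorithm}\label{sec:prop}

For ME, the optimality conditions of Step 3 are
\begin{equation}\label{opt}
\ip{\nabla f(x^{k+1})}{d^k}\ge0,\qquad \ip{\nabla f(x^{k+1})}{x^{k+1}-z^k}=0,
\end{equation}
and \eqref{dk} shows that
\begin{equation}\label{cone}
x^{k+1}-x^k=\alpha_kp^k+\alpha_k'q^k,\qquad
\alpha_k\ge\tfrac12\|y^k-x^k\|,\quad\alpha_k'\ge0.
\end{equation}
The next lemma lets us treat all the variants together.

\begin{lemma}\label{lem:type}
Let $(x^k)$ be of ME type.
\begin{itemize}
\item[(i)] For every $h\ge0$, we have
$f(x^k)-f(x^{k+1})\ge\frac12\big(f(x^k)-f(x^k+hp^k)\big)$.
\item[(ii)] If $\nabla f(z^k)$ exists and is orthogonal to $\nabla f(x^k)$ and
$\nabla f(y^k)$, then $x^{k+1}=z^k$.
\end{itemize}
\end{lemma}
\begin{proof}
In (i) we may assume that $w=x^k+hp^k$ lies in $[x^k,y^k]$, since otherwise the
right-hand side is negative. Then $2z^k-w$ also lies in this segment, so
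\[
f(x^{k+1})\le f(z^k)\le\tfrac12f(w)+\tfrac12f(2z^k-w)\le\tfrac12f(w)+\tfrac12f(x^k).
\]
In (ii), $z^k$ is the unique minimizer of $f$ on $\Pi_k$.
\end{proof}

We next apply the classical argument for sequences that are Fej\'er monotone with
respect to a ball.

\begin{proposition}\label{prop:limit}
For every regular ME sequence, $(x^k)$ and $(y^k)$ converge to a common limit.
\end{proposition}
\begin{proof}
Strong convexity and Step 3 give
\[
f(z^k)\le f(x^k)-\tfrac\mu8\|y^k-x^k\|^2,\qquad
f(x^{k+1})\le f(z^k)-\tfrac\mu2\|x^{k+1}-z^k\|^2 .
\]
Hence $f(x^k)$ decreases strictly, $y^k-x^k\to0$, and $x^{k+1}-x^k\to0$. If
$f(x^k)\to f(x^*)$, then $x^k\to x^*$. Otherwise, $f\le\inf_kf(x^k)$ on a closed
ball of center $x^*$ and radius $2\rho>0$. The gradient inequality then yields
$\ip{p^k}{x^*-x^k}\ge2\rho$ and $\ip{q^k}{x^*-y^k}\ge2\rho$. For large $k$, we
deduce from \eqref{cone} that
$\ip{x^{k+1}-x^k}{x^*-x^k}\ge\rho\|x^{k+1}-x^k\|$, and therefore
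\[
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\rho\|x^{k+1}-x^k\|.
\]
Thus $\sum_k\|x^{k+1}-x^k\|<\infty$.
\end{proof}

\section{Convergence}\label{sec:conv}

\subsection{Global convergence in the presence of kinks}

Our aim is to rule out the following situation, which is assumed in Lemmas
\ref{lem:size}--\ref{lem:gain}.
\begin{itemize}
\item[(H)] A regular ME sequence converges to $0$, where $f(0)=0$,
$0\notin\partial f(0)$, and $E=\spn\partial f(0)$ has dimension two.
\end{itemize}
Near $0$, the level sets then look like a valley with two walls, and $x^k$ and
$y^k$ lie on opposite walls. We will follow the slopes of these walls and show
that they cannot evolve as ME requires.

In this subsection $k$ is large, and $c,C$ are positive constants that do not
depend on the indices and may change from line to line. The symbol $o(\cdot)$
refers to $k\to\infty$, uniformly in any later index $j\ge k$. We write
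$\gamma^+=\max\{\gamma,0\}$.

Choose an orthonormal basis $e_1,e_2$ of $E$ such that $\ip{g}{e_2}<0$ on the
compact convex set $\partial f(0)$, and put $s(x)=\ip{x}{e_2}$. The distances from
$\nabla f(x^k)$ and $\nabla f(y^k)$ to $\partial f(0)$ tend to zero. Hence these
gradients are bounded, their components orthogonal to $E$ are $o(1)$, and their
$e_2$-components are at most $-c$. Their inner product is negative, so the product
of their $e_1$-components is at most $-c^2+o(1)$. Their projections on $E$ are
therefore multiples, by factors in $[c,C]$, of
\begin{equation}\label{normals}
N_k=\epsilon_ke_1-a_ke_2\quad\text{and}\quad M_k=-\epsilon_ke_1-b_ke_2,
\end{equation}
respectively, where
\[
\epsilon_k=\pm1,\qquad a_k,b_k\in[c,C],\qquad B_k:=1-a_kb_k\ge-o(1).
\]
We call step $k$ a \emph{crossing} if $\epsilon_{k+1}=-\epsilon_k$. We rescale by
$F_k=f(x^k)>0$ and set
\begin{gather*}
X_k=\frac{x^k}{F_k},\qquad Y_k=\frac{y^k}{F_k},\qquad Z_k=\frac{z^k}{F_k},\qquad
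\delta_k=1-\frac{F_{k+1}}{F_k},\qquad \tau_k=\frac{s(x^{k+1}-x^k)}{F_k},\\
\beta_k=s(Y_k-X_k),\qquad \gamma_k=s(X_{k+1}-X_k),\qquad
T_{k,j}=\sum_{i=k}^{j-1}\tau_i .
\end{gather*}

\begin{lemma}\label{lem:size}
The sequences $(X_k)$ and $(Y_k)$ are bounded, $\beta_k$ and $\tau_k$ are
positive, $\sum_k\tau_k=\infty$, and
\begin{equation}\label{size}
\|Y_k-X_k\|\le C\beta_k,\qquad
\beta_k+\delta_k+\|X_{k+1}-X_k\|\le C\tau_k,\qquad
\tau_k\le\gamma_k+C\delta_k .
\end{equation}
\end{lemma}
\begin{proof}
We have $s(p^k),s(q^k)\ge c$. This gives the positivity statements and the first
inequality. By \eqref{cone} and the local Lipschitz continuity of $f$, it also
shows that $\|y^k-x^k\|$, $\|x^{k+1}-x^k\|$ and $F_k-F_{k+1}$ are at most
$Cs(x^{k+1}-x^k)$. Summing from $k$ onwards gives $\|x^k\|\le-Cs(x^k)$.

By \eqref{normals}, the convex set $\partial f(0)\subset E$ contains vectors with
$e_1$-components of both signs. It thus contains a negative multiple of $e_2$, so
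$F_k\ge-cs(x^k)$. Consequently $X_k$ is bounded, and so are $\tau_k\le-s(X_k)$ and
$Y_k$. The remaining inequalities follow from
\[
X_{k+1}-X_k=\frac{x^{k+1}-x^k}{F_k}+\delta_kX_{k+1}.
\]
Finally, $F_k\to0$ forces $\sum_k\delta_k=\infty$, hence $\sum_k\tau_k=\infty$.
\end{proof}

We attach the normal $N_k$ and the slope $a_k$ to $X_k$, and the normal $M_k$ and
the slope $b_k$ to $Y_k$. The rescaled points behave almost as if they lay on a
single convex curve.

\begin{lemma}\label{lem:comp}
Let $j\ge k$, and let $P\in\{X_k,Y_k\}$ and $P'\in\{X_j,Y_j\}$ have normals $N,N'$
and slopes $a,a'$. Then
\begin{equation}\label{support}
\ip{N}{P'-P}\le o\big(\|P'-P\|+T_{k,j}\big).
\end{equation}
If $N$ and $N'$ have the same $e_1$-component, then
\begin{equation}\label{mono}
(a'-a)\,s(P'-P)\le o\big(\|P'-P\|+T_{k,j}\big).
\end{equation}
\end{lemma}
\begin{proof}
Put $g=\nabla f(F_kP)$, $g'=\nabla f(F_jP')$ and $\rho=F_j/F_k$. Then
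$0\le1-\rho\le\sum_{i=k}^{j-1}\delta_i\le CT_{k,j}$. The gradient inequality
$\ip{g}{F_jP'-F_kP}\le F_j-F_k$ can be rewritten as
\[
\ip{g}{P'-P}\le(1-\rho)\big(\ip{g}{P'}-1\big).
\]
Every $\bar g\in\partial f(0)$ satisfies $\ip{\bar g}{P'}\le1$, and $P'$ is
bounded. Hence $\ip{g}{P'}\le1+o(1)$. Projecting $g$ on $E$ gives \eqref{support}.

By convexity, $f(F_jP)\le\rho f(F_kP)=F_j=f(F_jP')$, so $\ip{g'}{P'-P}\ge0$. Thus
$\ip{N'}{P'-P}\ge-o(\|P'-P\|)$. Subtracting this from \eqref{support} gives
\eqref{mono}, since $N-N'=(a'-a)e_2$.
\end{proof}

The direction of the half-line of centers enters in the next lemma. Let
\[
\chi(a)=\frac{a}{1+a^2},\qquad\text{so that}\qquad
0<\chi(a)=\chi(1/a)\le a\quad\text{for }a>0.
\]

\begin{lemma}\label{lem:slope}
We have
\begin{align}
a_{k+1}&\le b_k-c|B_k|+o(1)&&\text{if step $k$ is a crossing},\label{cross}\\
a_{k+1}&\le\chi(a_k)-c&&\text{otherwise}.\label{stay}
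\end{align}
\end{lemma}
\begin{proof}
Drop the index $k$ and put $A=1+a^2$. Substituting \eqref{normals} into \eqref{dk}
gives
\[
d=\frac{a+b}{A^{3/2}(1+b^2)}\Big(\epsilon(aB-bA)e_1+(A+B)e_2\Big)+o(1).
\]
The first condition in \eqref{opt} therefore implies
\[
a_{k+1}\le\epsilon_k\epsilon_{k+1}\frac{aB-bA}{A+B}+o(1).
\]
Recall that $-o(1)\le B<1$. At a crossing, the right-hand side is
$b-(a+b)B/(A+B)+o(1)$, which gives \eqref{cross}. Otherwise it is at most
$a/A-b/2+o(1)$, which gives \eqref{stay}.
\end{proof}

\begin{lemma}\label{lem:gain}
If step $k$ is a crossing, then $\gamma_k\ge c\tau_k$. Otherwise,
$\gamma_k\ge-o(\tau_k)$ and $\tau_k\le C(\gamma_k^++\beta_k)$.
\end{lemma}
\begin{proof}
We have $X_{k+1}-Z_k=(x^{k+1}-z^k)/F_k+\delta_kX_{k+1}$, and convexity gives
$\ip{\nabla f(x^{k+1})}{X_{k+1}}\ge1$. The second condition in \eqref{opt} and
\eqref{size} then yield
\begin{equation}\label{orth}
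\ip{N_{k+1}}{X_{k+1}-Z_k}\ge c\delta_k-o(\tau_k).
\end{equation}

Suppose that step $k$ is not a crossing. Then $a_k-a_{k+1}\ge c$ by \eqref{stay}.
Apply Lemma \ref{lem:comp} to $X_k$ and $X_{k+1}$. Inequality \eqref{mono} gives
$\gamma_k\ge-o(\tau_k)$, and \eqref{support} gives
\[
\ip{N_{k+1}}{X_{k+1}-X_k}\le(a_k-a_{k+1})\gamma_k+o(\tau_k).
\]
Since $\|X_k-Z_k\|\le C\beta_k$, \eqref{orth} implies
$\delta_k\le C(\gamma_k^++\beta_k)+o(\tau_k)$. We conclude with the last
inequality of \eqref{size}.

Suppose now that step $k$ is a crossing. Put $w=b_k-a_{k+1}$ and
$\sigma=s(X_{k+1}-Y_k)=\gamma_k-\beta_k$, so that $N_{k+1}=M_k+we_2$. Lemma
\ref{lem:comp}, applied to $Y_k$ and $X_{k+1}$, gives
\begin{equation}\label{two}
\ip{N_{k+1}}{X_{k+1}-Y_k}\le w\sigma+o(\tau_k),\qquad w\sigma\ge-o(\tau_k).
\end{equation}
The projection of $Y_k-X_k$ on $E$ is $-(\beta_k/a_k)N_k$, and
$w\ge c|B_k|-o(1)$ by \eqref{cross}. Hence, for some constant $C_1\ge1$,
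\[
\ip{N_{k+1}}{Y_k-Z_k}=\frac{\beta_k}2\Big(\frac1{a_k}-a_{k+1}\Big)
=\frac{\beta_k}2\Big(\frac{B_k}{a_k}+w\Big)\le C_1w\beta_k+o(\tau_k).
\]
Combining this with \eqref{orth} and both parts of \eqref{two}, we obtain
\[
c\delta_k\le w\sigma+C_1w\beta_k+o(\tau_k)\le C_1w\gamma_k+o(\tau_k)
\le C\gamma_k^++o(\tau_k).
\]
The last step uses $-o(1)\le w\le C$ and $|\gamma_k|\le C\tau_k$. By \eqref{size},
$0<\tau_k\le C\gamma_k^+$, as required.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $f:\R^n\to\R$ be strongly convex. Every regular ME sequence converges to a
point $\bar x$, and either $\bar x=x^*$ or $\dim\spn\partial f(\bar x)\ge3$. In
particular, $\bar x=x^*$ when $n\le2$.
\end{theorem}
\begin{proof}
The limit exists by Proposition \ref{prop:limit}. Suppose that $\bar x\ne x^*$. A
cluster point of $(\nabla f(x^k),\nabla f(y^k))$ consists of two vectors of
$\partial f(\bar x)$ with nonpositive inner product. They are independent, because
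$\partial f(\bar x)$ is convex and does not contain $0$. After a translation, it
remains to exclude (H).

Assume (H). By \eqref{stay}, the number of consecutive noncrossing steps is
bounded, so there are infinitely many crossings. There are also infinitely many
noncrossing steps. Otherwise Lemmas \ref{lem:size} and \ref{lem:gain} would give
$\sum_k\gamma_k=\infty$, although $(X_k)$ is bounded.

\medskip
\emph{We first show that $a_ka_{k+1}\to1$ along the crossings.} By \eqref{cross},
the upper limit is at most $1$. Suppose that the lower limit is $\ell<1$. Let $k$
run through crossings with $a_ka_{k+1}\to\ell$, and let $j$ be the first crossing
after $k$. For $k<i\le j$ we have $\epsilon_i=-\epsilon_k$ and $a_i\le a_{k+1}$,
so
\[
\ip{N_k}{Y_i-X_i}=\beta_i\Big(\frac1{a_i}-a_k\Big)\ge c\beta_i .
\]
Write $Y_i-X_i=(Y_i-X_k)+(X_k-X_i)$. By \eqref{support} and \eqref{size}, the
left-hand side is at most $o(\beta_i)+CT_{k,i}$. Hence
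\begin{equation}\label{beta}
\beta_i\le CT_{k,i}\qquad(k<i\le j).
\end{equation}
We claim that $T_{k,i}\le Cs(X_i-X_k)$ for $k<i\le j$. For $i=k+1$ this is Lemma
\ref{lem:gain}. If it holds for some $i<j$, then Lemma \ref{lem:gain} and
\eqref{beta} give
\[
T_{k,i+1}=T_{k,i}+\tau_i\le C\big(s(X_i-X_k)+\gamma_i^+\big)
\le Cs(X_{i+1}-X_k)+o(\tau_i),
\]
and the last term is absorbed by the left-hand side. The constant is enlarged only
a bounded number of times, because $j-k$ is bounded. This proves the claim.

Now apply \eqref{mono} to $X_k$ and $Y_j$. We have $s(Y_j-X_k)\ge cT_{k,j}$ and
$\|Y_j-X_k\|\le CT_{k,j}$, so $b_j\le a_k+o(1)$. Thus $a_jb_j\le\ell+o(1)$, and
\eqref{cross} at the crossing $j$ gives
\[
a_ja_{j+1}\le\ell-c(1-\ell)+o(1).
\]
This contradicts the definition of $\ell$.

\medskip
\emph{We next show that $\chi(a_j)=\chi(a_k)+o(1)$ whenever the steps
$k,\dots,j-1$ are all crossings.} If $k\le i<l\le j$ and $l-i$ is even, then
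$\epsilon_l=\epsilon_i$, $s(X_l-X_i)\ge cT_{i,l}$ and $\|X_l-X_i\|\le CT_{i,l}$.
So \eqref{mono} gives $a_l\le a_i+o(1)$. When $j-k$ is even and positive, it
follows that $a_j\le a_k+o(1)$ and
\[
a_j=\frac1{a_{j-1}}+o(1)\ge\frac1{a_{k+1}}-o(1)=a_k-o(1).
\]
Hence $a_j=a_k+o(1)$ when $j-k$ is even. When $j-k$ is odd, we get
$a_j=1/a_{j-1}+o(1)=1/a_k+o(1)$. The assertion follows from $\chi(a)=\chi(1/a)$.

\medskip
A maximal block of crossings therefore changes $\chi(a_k)$ by $o(1)$, whatever its
length. Each such block is followed by a noncrossing step, and by \eqref{stay}
every noncrossing step lowers $\chi(a_k)$ by at least $c$. There are infinitely
many of these steps, which contradicts $\chi>0$.
\end{proof}

\subsection{The worst-case rate for a given modulus of continuity}

Multiplying $f$ by a positive constant does not change ME, so we take $\mu=1$.

\begin{definition}
A \emph{modulus} is a concave increasing bijection $\omega$ of $[0,\infty)$. It is
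\emph{non-Lipschitz} if $\omega(t)/t\to\infty$ as $t\downarrow0$. The class
$\mathcal F_\omega(\R^n)$ consists of the functions $f=\frac12\|\cdot\|^2+\psi$,
where $\psi$ is convex and differentiable and
\begin{equation}\label{modulus}
\|\nabla\psi(x)-\nabla\psi(y)\|\le\omega(\|x-y\|)\qquad(x,y\in\R^n).
\end{equation}
\end{definition}

Fix a non-Lipschitz modulus. Its inverse is convex, and $\omega^{-1}(r)/r\to0$ as
$r\downarrow0$. The function
\[
J_\omega(r)=\int_r^1\frac{du}{\omega^{-1}(u)}\qquad(r>0)
\]
is decreasing and tends to $\infty$ as $r\downarrow0$. Let
$R_\omega:[0,\infty)\to(0,1]$ be its inverse. Equivalently,
$R_\omega'=-\omega^{-1}(R_\omega)$ and $R_\omega(0)=1$.

\begin{proposition}[Upper bound]\label{prop:upper}
For $f\in\mathcal F_\omega(\R^n)$, every sequence of ME type satisfies
\[
\|x^k-x^*\|\le\sqrt{2(f(x^k)-f(x^*))}\le4R_\omega(k/32)
\]
for all $k$ beyond an index that depends only on $\omega$ and $f(x^1)-f(x^*)$.
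\end{proposition}
\begin{proof}
Let $r_k=\sqrt{2(f(x^k)-f(x^*))}$. Strong convexity gives
$\|x^k-x^*\|\le r_k\le\|\nabla f(x^k)\|$. For
$h=\min\{\omega^{-1}(r_k/4),r_k/2\}$, we have
\[
f(x^k+hp^k)\le f(x^k)-hr_k+h\omega(h)+\tfrac12h^2\le f(x^k)-\tfrac12hr_k .
\]
Lemma \ref{lem:type}(i) gives $r_{k+1}^2\le r_k^2-hr_k/2$, hence
$r_{k+1}\le r_k-h/4$. So, from an index $k_0$ depending only on $\omega$ and $r_1$
onwards, $r_k\le4$ and $h=\omega^{-1}(r_k/4)$. For these $k$,
\[
J_\omega(r_{k+1}/4)-J_\omega(r_k/4)\ge\frac{r_k-r_{k+1}}{4\omega^{-1}(r_k/4)}\ge\frac1{16}.
\]
Thus $J_\omega(r_k/4)\ge k/32$ for $k\ge2k_0$.
\end{proof}

For the lower bound we use the following case of \cite[Theorem 4.11]{ALM}. Its
hypothesis implies condition $(CW^{1,\omega})$ of that paper with constant
$M=1/8$, and the extension constructed there has a gradient with modulus
$8M\omega$.

\begin{lemma}[Azagra, Le Gruyer and Mudarra]\label{lem:ext}
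Let $\omega$ be a modulus, $\Xi\subset\R^n$, $\psi:\Xi\to\R$ and $G:\Xi\to\R^n$.
Suppose that, for all $\xi,\xi'\in\Xi$,
\begin{equation}\label{CW}
\psi(\xi')-\psi(\xi)-\ip{G(\xi)}{\xi'-\xi}\ge\Gamma\,\omega^{-1}(8\Gamma),
\qquad\text{where }\Gamma=\|G(\xi')-G(\xi)\|.
\end{equation}
Then $\psi$ extends to a differentiable convex function on $\R^n$ that satisfies
\eqref{modulus} and $\nabla\psi=G$ on $\Xi$.
\end{lemma}

\begin{proposition}[Lower bound]\label{prop:lower}
Let $K=1024$ and $\Lambda=6400K$. There are $f\in\mathcal F_\omega(\R^3)$ and
$x^1\in\R^3$ such that all sequences of ME type starting at $x^1$ coincide, and
\[
\|x^k-x^*\|\ge\frac1{2\Lambda}R_\omega(5\Lambda k)\qquad\text{for all large }k.
\]
\end{proposition}
\begin{proof}
The iterates will descend a staircase that winds around the line spanned by
$\mathbf 1=(1,1,1)$.

\medskip
\emph{The step lengths.} Take a smooth probability density $\phi$ supported in
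$[1,2]$ and put
\[
\eta(r)=\int\omega^{-1}(\Lambda ru)\phi(u)\,du
=\frac1r\int\omega^{-1}(\Lambda v)\phi(v/r)\,dv\qquad(r>0).
\]
The function $\eta$ is smooth and increasing, and
\begin{equation}\label{eta}
\omega^{-1}(\Lambda r)\le\eta(r)\le\omega^{-1}(2\Lambda r).
\end{equation}
Differentiating the second integral gives
$\eta'(r)+r|\eta''(r)|=O(\omega^{-1}(2\Lambda r)/r)$, which tends to zero with
$r$. Choose $r_1>0$ such that $\eta(r)/r$, $\eta'(r)$ and $r|\eta''(r)|$ are at
most $0.01$ on $(0,r_1]$. Set $r_{-1}=r_0=r_1$ and
\[
h_k=\eta(r_{k-2}),\qquad r_{k+1}=r_k-h_k\qquad(k\ge1).
\]
By induction,
\begin{equation}\label{slow}
r_{k+1}\ge0.98\,r_k>0,\qquad 0.98\,h_k\le h_{k+1}\le h_k .
\end{equation}
Indeed, $h_k\le0.01r_{k-2}\le0.02r_k$. Also $h_1=h_2=h_3$, and
$0\le h_k-h_{k+1}\le0.01h_{k-2}\le0.02h_k$ for $k\ge3$. Since $\eta$ is positive
and increasing, $r_k\to0$.

\medskip
\emph{The points.} Let $e_1,e_2,e_3$ now be the standard basis, with indices read
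modulo $3$. Define
\[
x^k=r_ke_k+r_{k+1}e_{k+1}+r_{k+2}e_{k+2},\qquad y^k=2x^{k+1}-x^k .
\]
Then $y^k-x^k$ is a negative multiple of $e_k$. We give both points the
\emph{level} $r_k$. We give $x^k$ the \emph{normal} $e_k$, and $y^k$ the normal
$2e_{k+2}-e_k$. For each of the six normals $m$, put
\[
P_m(r)=\begin{cases}r,&m=e_i,\\ r+2\eta(r),&m=2e_{i+2}-e_i,\end{cases}
\qquad \lambda_m(r)=\frac r{P_m'(r)} .
\]
On $(0,r_1]$ we have $P_m'\ge1$, $r/2\le\lambda_m(r)\le r$ and
$1/2\le\lambda_m'\le2$.

Fix $j$ and write $(h,h',h'')=(h_j,h_{j+1},h_{j+2})$. Then
$\eta(r_j)=h''\le h'\le h\le1.05h''$. In the basis $e_j,e_{j+1},e_{j+2}$,
\begin{equation}\label{offset}
x^j=r_j\mathbf 1-(0,\,h,\,h+h'),\qquad
y^j=r_j\mathbf 1-\big(2(h+h'+h''),\,h,\,h+h'\big).
\end{equation}
This gives the following table.
\[
\begin{array}{c|c|c}
m&P_m(r_j)-\ip{m}{x^j}&P_m(r_j)-\ip{m}{y^j}\\\hline
e_j&0&2(h+h'+h'')\\
e_{j+1}&h&h\\
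e_{j+2}&h+h'&h+h'\\
2e_{j+2}-e_j&2(h+h'+h'')&0\\
2e_j-e_{j+1}&2h''-h&3h+4h'+6h''\\
2e_{j+1}-e_{j+2}&h-h'+2h''&h-h'+2h''
\end{array}
\]
An entry is zero when $m$ is the normal of the point, and is at least
$\eta(r_j)/2$ otherwise.

\medskip
\emph{Two estimates.} Take two different members $\xi,\xi'$ of the list
$x^1,y^1,x^2,\dots$, with levels $r,r'$ and normals $m,m'$. Put $\Delta=|r-r'|$,
$\bar r=\max\{r,r'\}$, $\underline r=\min\{r,r'\}$, and
\begin{align*}
D&=\tfrac12r'^2-\tfrac12r^2-\lambda_m(r)\ip{m}{\xi'-\xi}\\
&=\int_r^{r'}\big(\lambda_m(u)-\lambda_m(r)\big)P_m'(u)\,du
+\lambda_m(r)\big(P_m(r')-\ip{m}{\xi'}\big).
\end{align*}
By the table,
\begin{equation}\label{D}
D\ge\frac{\Delta^2}4\quad\text{if }m=m',\qquad
D\ge\frac{\Delta^2+r\eta(r')}4\ge\frac{\bar r\,\eta(\bar r/2)}8\quad\text{if }m\ne m'.
\end{equation}
For the last inequality, use the term $r\eta(r')$ if $\underline r\ge\bar r/2$,
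and the term $\Delta^2$ otherwise. In particular, $D>0$ for both orderings of the
pair, so $\xi\ne\xi'$.

By \eqref{offset},
\[
\|\xi'-\xi\|\le\sqrt3\,\Delta+7\eta(r)+7\eta(r')\le2\Delta+14\eta(\underline r).
\]
If $m=m'$, the two indices differ by at least three. Then $\Delta\ge\eta(\bar r)$
and $\|\xi'-\xi\|\le16\Delta$. If $m\ne m'$, we use
$\eta(\underline r)^2\le0.01\,r\eta(r')$ to get
$\|\xi'-\xi\|^2\le8\Delta^2+4r\eta(r')$. In both cases,
\begin{equation}\label{sc}
\|\xi'-\xi\|^2\le KD .
\end{equation}

\medskip
\emph{The function.} At a point $\xi$ with level $r$ and normal $m$, prescribe
\[
\psi(\xi)=\tfrac K2r^2-\tfrac12\|\xi\|^2,\qquad G(\xi)=K\lambda_m(r)\,m-\xi .
\]
The left-hand side of \eqref{CW} equals $KD-\frac12\|\xi'-\xi\|^2$, which is at
least $KD/2$ by \eqref{sc}. If $m=m'$, then
$\Gamma\le(2\sqrt5K+16)\Delta\le5K\Delta$. By \eqref{eta} and \eqref{D},
\[
\Gamma\omega^{-1}(8\Gamma)\le5K\Delta\,\eta(\Delta)\le\frac{K\Delta^2}{20}\le\frac{KD}2 .
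\]
If $m\ne m'$, then $\Gamma\le(2\sqrt5K+4)\bar r\le5K\bar r$. By the convexity of
$\omega^{-1}$,
\[
\Gamma\omega^{-1}(8\Gamma)\le\frac{5K\bar r}{80}\,\omega^{-1}(3200K\bar r)
\le\frac K{16}\,\bar r\,\eta(\bar r/2)\le\frac{KD}2 .
\]
Lemma \ref{lem:ext} now provides
$f=\frac12\|\cdot\|^2+\psi\in\mathcal F_\omega(\R^3)$ such that
$f(x^k)=f(y^k)=Kr_k^2/2$, $\nabla f(x^k)=Kr_ke_k$, and $\nabla f(y^k)$ is a
positive multiple of $2e_{k+2}-e_k$.

\medskip
\emph{The trajectory.} Step 2 at $x^k$ produces $y^k$ and $z^k=x^{k+1}$. The
gradient at $z^k$ is a multiple of $e_{k+1}$, so it is orthogonal to
$\nabla f(x^k)$ and $\nabla f(y^k)$. By Lemma \ref{lem:type}(ii), $(x^k)$ is the
only sequence of ME type starting at $x^1$. Since $x^k\to0$ and
$\nabla f(x^k)\to0$, we have $x^*=0$ and $\|x^k-x^*\|\ge r_k$.

Finally, \eqref{slow} and \eqref{eta} give
$h_k\le2h_{k+3}\le2\omega^{-1}(2\Lambda r_{k+1})$, so
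\[
J_\omega(2\Lambda r_{k+1})-J_\omega(2\Lambda r_k)
\le\frac{2\Lambda h_k}{\omega^{-1}(2\Lambda r_{k+1})}\le4\Lambda .
\]
Hence $J_\omega(2\Lambda r_k)\le5\Lambda k$ for large $k$.
\end{proof}

\begin{theorem}[Worst-case rate of ME]\label{thm:rate}
There are absolute constants $c,C>0$ such that the following holds for every
non-Lipschitz modulus $\omega$ and every $n\ge3$.
\begin{itemize}
\item[(i)] For every $f\in\mathcal F_\omega(\R^n)$, every sequence of ME type
satisfies $\|x^k-x^*\|\le CR_\omega(ck)$ for all large $k$.
\item[(ii)] For some $f\in\mathcal F_\omega(\R^n)$ and some $x^1$, every sequence
of ME type starting at $x^1$ satisfies $\|x^k-x^*\|\ge cR_\omega(Ck)$ for all
large $k$.
\end{itemize}
Both statements also hold for $\sqrt{2(f(x^k)-f(x^*))}$. If $\omega(t)=Ht^\nu$
with $H>0$ and $0<\nu<1$, the worst-case orders are $k^{-\nu/(1-\nu)}$ for the
distance and $k^{-2\nu/(1-\nu)}$ for the optimality gap.
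\end{theorem}
\begin{proof}
Combine Propositions \ref{prop:upper} and \ref{prop:lower}. For $n>3$, let $\psi$
depend only on the first three coordinates. If $\omega(t)=Ht^\nu$, then
$J_\omega(r)$ has order $r^{1-1/\nu}$ as $r\downarrow0$.
\end{proof}

\begin{corollary}[Arbitrarily slow convergence]
For every positive sequence $\varepsilon_k\to0$, there are a continuously
differentiable strongly convex $f:\R^3\to\R$ and a point $x^1$ such that every
sequence of ME type starting at $x^1$ satisfies $\|x^k-x^*\|\ge\varepsilon_k$ for
all large $k$.
\end{corollary}
\begin{proof}
Take $c,C$ from Theorem \ref{thm:rate}, and positive integers $k_1<k_2<\cdots$
with $\varepsilon_k\le c2^{-j-1}$ for $k\ge k_j$. Let $\omega^{-1}$ be the
continuous function that vanishes at $0$, has slope $1/(2Ck_{j+1})$ on
$(2^{-j-1},2^{-j})$ for $j\ge1$, and has slope $1/(2Ck_2)$ on $(1/2,\infty)$. Then
$\omega$ is a non-Lipschitz modulus, and
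\[
J_\omega(2^{-j-1})\ge\frac{2^{-j-1}}{\omega^{-1}(2^{-j})}\ge Ck_{j+1}.
\]
For $k_j\le k\le k_{j+1}$ we get $cR_\omega(Ck)\ge c2^{-j-1}\ge\varepsilon_k$.
\end{proof}

\begin{remark}
In the H\"older case with $n\ge3$, ME can need order $\varepsilon^{-(1-\nu)/\nu}$
iterations to come within distance $\varepsilon$ of $x^*$. For every $0<\nu<1$,
this is polynomially worse than gradient descent with a fixed step tuned to
$\varepsilon$; see \cite{CKW} for bounds on that method. Indeed, as in
\cite{Nesterov}, the descent lemma holds with additive error $\varepsilon^2/4$ and
a constant $L=O(\varepsilon^{-2(1-\nu)/(1+\nu)})$. The step $x^+=x-\nabla f(x)/L$
then satisfies
$\|x^+-x^*\|^2\le(1-1/L)\|x-x^*\|^2+\varepsilon^2/(2L)$, so
$O(L\log(1/\varepsilon))$ steps suffice.
\end{remark}

\section{Nondifferentiable counterexamples}\label{sec:ex}

We now show that Theorem \ref{thm:conv} is sharp in two respects. It fails for
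ME-midpoint, which omits the search on the half-line of centers. And in $\R^3$, no
choice of a better point of $\Pi_k$ can guarantee convergence to $x^*$.

\begin{proposition}\label{prop:six}
There are a maximum of six strongly convex quadratics on $\R^3$ and an initial
point from which every sequence of ME type is regular and converges to a
nonoptimal point. For ME-midpoint and for steepest descent with exact line search,
the same happens with a maximum of four strongly convex quadratics on $\R^2$.
\end{proposition}
\begin{proof}
Let $S(x_1,\dots,x_n)=(x_n,x_1,\dots,x_{n-1})$, and take
\[
\begin{array}{c|cccc}
&u&v&g&g'\\\hline
n=3&(4,2,1)&(-3,2,1)&(10,0,0)&(-9,0,13)\\
n=2&(2,1)&(-1,1)&(20,0)&(-15,25)
\end{array}
\]
Let $(\xi,\zeta)$ range over the $2n$ pairs $(S^iu,S^ig)$ and $(S^iv,S^ig')$, and
define
\[
f(x)=\max_{(\xi,\zeta)}\Big\{(12+\ip{\zeta}{x})^2+\dist(x,\R\xi)^2\Big\}.
\]
Each pair has $\ip{\zeta}{\xi}=40$, so each quadratic is strongly convex. The
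inner products with $u,\dots,S^{n-1}u,v,\dots,S^{n-1}v$ are
\[
\begin{array}{c|c|c}
&g&g'\\\hline
n=3&40,\,10,\,20,\,-30,\,10,\,20&-23,\,17,\,34,\,40,\,17,\,-57\\
n=2&40,\,20,\,-20,\,20&-5,\,35,\,40,\,-40
\end{array}
\]
Also $\|\xi\|^2\le21$. At $t\xi$, with $0<t\le1$, the quadratic of the pair
$(\xi,\zeta)$ equals $(12+40t)^2$. All the others are at most
$(12+35t)^2+21t^2$, which is smaller. So $f$ is differentiable at $t\xi$, with
gradient $2(12+40t)\zeta$.

Since $v-u$ is a negative multiple of $g$, Step 2 at $tS^iu$ produces $tS^iv$. The
midpoint is $\frac t2S^{i+1}u$, where the gradient is a multiple of $S^{i+1}g$.
This vector is orthogonal to $S^ig$, and for $n=3$ it is also orthogonal to
$S^ig'$. Using Lemma \ref{lem:type}(ii) for $n=3$, we see that each method in the
statement, started at $u$, generates $x^k=2^{1-k}S^{k-1}u\to0$. Every $\zeta$ has
a positive coordinate sum, so $-(1,\dots,1)$ is a descent direction of $f$ at $0$.
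\end{proof}

This example uses one particular initial point, and the search on the half-line
returns its endpoint. In the next example the search returns the center of a
nondegenerate ellipse, and the failure persists when the initial point is
perturbed.

\begin{theorem}\label{thm:open}
Consider the strongly convex function
\[
f(x)=\max\Big\{\sqrt{4x_1^2+x_2^2},\ 2|x_2|-4x_1\Big\}+\tfrac12\|x\|^2,\qquad x\in\R^3,
\]
whose minimizer is $0$. There is $\varepsilon_0>0$ such that, from every initial
point $x$ with
\[
\tfrac47x_1<|x_2|<x_1,\qquad x_3\ne0,\qquad\|x\|<\varepsilon_0,
\]
ME generates a regular sequence that converges to a point $(0,0,\bar s)$ with
$|\bar s|\ge|x_3|/2$.
\end{theorem}
\begin{proof}
Let $\varphi(x_1,x_2)$ denote the maximum. We first compute one step of ME for
$\varphi$ in the plane, from $(1,4t)$ with $t\in I=[1/7,1/4]$. Only the square
root is active there, and the gradient is a positive multiple of $(1,t)$. The
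companion point is
\[
y=\big(1-\lambda,(4-\lambda)t\big),\qquad
\lambda=\frac{2-4t+\sqrt{1+4t^2}}{2-t}\in\Big(1,\frac32\Big).
\]
Indeed, $2y_2-4y_1=2\sqrt{1+4t^2}=\varphi(1,4t)$, while $y_2>0$ and
$4y_1^2+y_2^2<4$. So $\varphi$ is linear near $y$, with gradient $(-4,2)$. Formula
\eqref{dk} shows that $d$ is a positive multiple of $-(t',1)$, where
\[
t'=\frac{1-2t+2t^2}{4-t+2t^2}\in\Big(\frac17,\frac15\Big).
\]
The inclusion holds because the numerator lies in $[5/8,37/49]$ and the
denominator in $[31/8,4]$.

The midpoint is $z=(1-\lambda/2,(4-\lambda/2)t)$. On the half-line, $x_1-t'x_2$
has the constant value $z_1-t'z_2$, and
\[
0<\frac14-\frac15\cdot\frac72\cdot\frac14<z_1-t'z_2<\frac12 .
\]
As $z_2>0$, the relative interior of the half-line contains the point
$\varrho\,(1,-4t')$, where
\[
\varrho=\frac{z_1-t'z_2}{1+4t'^2}\in\Big(0,\frac12\Big).
\]
Only the square root is active at this point. The gradient is a multiple of
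$(1,-t')$, which is orthogonal to $d$, so this is the next iterate. The second
derivative of $\varphi$ along $d$ is positive there, because the line does not
pass through the origin.

We return to $f$, at a point $(r,4rt,s)$ with $r>0$ and $t\in I$. We have
\[
\frac{f\big((0,0,s)+r\xi\big)-s^2/2}{r}=\varphi(\xi_1,\xi_2)+s\xi_3+\frac r2\|\xi\|^2,
\]
and ME commutes with this change of variables. For $r=s=0$, the step for the
right-hand side from $\xi=(1,4t,0)$ is the planar step above. There the companion
point and the next iterate are simple roots of smooth scalar equations. By the
implicit function theorem they depend smoothly on $(t,r,s)$ near the compact set
$I\times\{(0,0)\}$, and the same pieces remain active. For $r>0$, strong convexity
shows that these roots are the points computed by ME. The third coordinate of the
rescaled step vanishes when $s=0$, so it is $O(|s|)$.

Hence there are $\varepsilon,C>0$ such that, for $t\in I$, $0<r<\varepsilon$ and
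$|s|<\varepsilon$, ME takes a regular step from $(r,4rt,s)$ to a point
$(\tilde r,-4\tilde r\tilde t,\tilde s)$ with
\[
\tilde t\in I,\qquad 0<\tilde r<r/2,\qquad|\tilde s-s|\le Cr|s| .
\]
The same holds with the sign of the second coordinate reversed, because $f$ is
even in $x_2$.

Take $\varepsilon_0=\min\{\varepsilon/2,1/(4C)\}$, and let $r_k$ and $s_k$ be the
first and third coordinates of $x^k$. By induction, $r_k\le2^{1-k}r_1$, so
$\sum_{i<k}Cr_i\le1/2$ and
\[
\tfrac12|s_1|\le|s_1|\prod_{i<k}(1-Cr_i)\le|s_k|
\le|s_1|\prod_{i<k}(1+Cr_i)\le2|s_1|<\varepsilon .
\]
The first two coordinates tend to zero, and $(s_k)$ converges to a number $\bar s$
with $|\bar s|\ge|s_1|/2$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For regular sequences, differentiability in the convergence theorem of \cite{ME2}
can be weakened to the condition that subdifferentials at nonoptimal points span
at most two dimensions. The number two cannot be replaced by three. For $n\ge3$,
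that theorem admits no rate, and $R_\omega$ describes the worst case for each
non-Lipschitz modulus $\omega$. An extension of ME to all nondifferentiable
strongly convex functions must therefore, at some iterations, leave the plane
$\Pi_k$ or accept a value above $f(z^k)$.

Two questions are not settled here. Theorem \ref{thm:conv} does not cover runs
that land on a kink, where a rule for choosing subgradients is needed. The lower
bound of Theorem \ref{thm:rate} does not cover the plane.

\end{document}
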